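\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\usepackage{url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A Short Convergence Proof, and a Correction, for Zero-Order and First-Order Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Assaad, Nehme and Debbah proposed zero-order and first-order federated learning methods in which each device sends two scalars per round over an unknown fading channel. Their main theorem asserts that the mean squared gradient of a nonconvex loss tends to zero, with a best-iterate rate of $O(1/\sqrt K)$. We analyze both methods, for synchronous and asynchronous devices, with two short lemmas. A fourth-moment inequality replaces the expansions of the channel terms, and a direct bound on the last iterate replaces the usual argument by contradiction. The zero-order theorem cannot be proved as printed: we give a one-dimensional counterexample with Gaussian receiver noise. We prove its conclusions, with the original step sizes, when the data slot is noiseless, and at every noise level when the data symbol is divided by the smoothing radius before transmission. For the unmodified noisy method we prove convergence with square-summable steps and a rate of $O(K^{-1/3})$. The first-order method needs no modification.
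\end{abstract}

\section{Introduction}
In Federated Learning (FL) over a wireless network, uploading gradients and estimating channels both consume scarce radio resources. Assaad, Nehme and Debbah \cite{AND} avoid these two costs. All devices transmit a fixed pilot simultaneously and then transmit one data scalar, and the server multiplies the two sums it receives. The data scalar is a difference of two loss values in their Zero-Order (ZO) method and a directional derivative in their First-Order (FO) method. Their main result, \cite[Theorems 3.5 and 3.6]{AND}, states that the ZO method satisfies $\E\|\nabla F(\theta_k)\|^2\to0$, and that the best of $K$ iterates achieves $O(1/\sqrt K)$ in expectation and with a prescribed probability. Companion theorems treat the FO method and asynchronous devices. The proofs expand the moments of four estimators separately, and refer to earlier work for the passage to the limit.

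In this paper, we give one short and self-contained proof for all four estimators. It rests on two observations. First, the server always computes a product of two linear forms in independent variables, even when the devices are asynchronous. One use of the Cauchy--Schwarz inequality therefore bounds its second moment. Second, the tails of the series in the descent inequality bound the current gradient directly, as in \eqref{eq:last} below. The limit theorem then amounts to the fact that the tails of a convergent series vanish.

The statement we prove for the ZO method differs from the printed one, because \emph{the printed statement is false}. Lemma A.2 of \cite{AND} bounds the second moment of the estimator by a quantity $C$, but Appendix A-C there uses $C\gamma_k^2$, where $\gamma_k$ is the smoothing radius. The receiver noise does not shrink with $\gamma_k$, and Section \ref{sec:counter} shows that it can prevent convergence. Our theorems carry one additional constant $C_0$ for this noise. When $C_0=0$ they give all the conclusions of \cite{AND}, with the same step sizes and a corrected second-moment constant. A change of transmit gain makes $C_0=0$ at any noise level.

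The closest statements are those of Ayli, Harris, Fahs and Assaad \cite{Ayli}, who study an encrypted one-scalar method over channels with nonzero mean. They assume $\sum_k\eta_k^2<\infty$ for the step sizes $\eta_k$, and their upper bound has a noise term of the same form as ours. The form of the correction is thus not new; here we show that the theorem of \cite{AND} fails without a correction. Mhanna and Assaad obtain the exponent $1/3$ for a one-point method with receiver noise \cite{MA1}, and the exponent $1/2$ for a quantized two-point method without it \cite{MA2}, both up to an arbitrarily small loss. Dividing a two-point difference by its radius is standard \cite{Spall}, and amplifying shrinking updates against channel noise is the idea of \cite{Sery}.

Last-iterate convergence of nonconvex stochastic gradient methods was proved in \cite{BT}. The simplest treatments we know are those of Orabona \cite{Orabona} (see also \cite{LY}) and of Li and Milzarek \cite{LM}. Both argue by contradiction, using two interlaced subsequences. The former gives an almost sure limit through the martingale convergence theorem, from which the limit in expectation must then be deduced. The latter also has a version in expectation, but it requires steps of the same order as their drift, which fails for the noisy ZO method. Our argument covers that case and uses neither subsequences nor a martingale convergence theorem. Its ingredients are classical. Moving to the first index with a small gradient comes from trust-region theory \cite[Theorem 6.4.6]{CGT}, which also inspired \cite{LM}. The polarization step is standard for biased gradients \cite{AS}, and the passage from descent to rates and probability bounds follows \cite{GL}. No result from these works is assumed below.

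\section{System Model and FL algorithms}
\subsection{System Model}
The setting is that of \cite{AND}. Devices $i\in\mathcal N=\{1,\dots,N\}$ start from a fixed $\theta_0\in\mathbb R^d$ and seek to minimize
\[
F(\theta)=\sum_{i\in\mathcal N}F_i(\theta),\qquad F_i(\theta)=\E_{\xi_i}[f_i(\theta,\xi_i)].
\]
Round $k$ uses a common direction $\Phi_k\in\mathbb R^d$, a vector of data samples $(\xi_{i,k})_i$, real channel gains $h_{i,k}$, and a centered Gaussian noise $n_{j,k}$ of variance $\sigma_j^2\ge0$ in minislot $j$. These are independent of each other and of the history $\Hk$ of the previous rounds. Each gain is constant during the round and satisfies
\begin{equation}\label{eq:gain}
\E h_{i,k}=0,\qquad \E h_{i,k}^2=1/a_i,\qquad \E h_{i,k}^4\le\kappa/a_i^2
\end{equation}
for constants $a_i>0$ and $\kappa$. We take $\kappa\ge4$ without loss of generality; Gaussian gains admit $\kappa=4$. A finite fourth moment is implicit in \cite{AND}, whose second-moment lemmas fail without it.

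Device $i$ sends the pilot $a_i$ and then a data symbol $x_{i,k}$. The server broadcasts
\begin{equation}\label{eq:z}
z_k=\Big(\sum_{i}a_ih_{i,k}+n_{1,k}\Big)\Big(\sum_{i}x_{i,k}h_{i,k}+n_{2,k}\Big).
\end{equation}
Every device forms an estimate $g_k$ from $z_k$ and sets $\theta_{k+1}=\theta_k-\eta_kg_k$. All step sizes are positive and deterministic.

\subsection{Algorithm 1}
The ZO method, called EZOFL in \cite{AND}, uses
\[
\Delta f_{i,k}=f_i(\theta_k+\gamma_k\Phi_k,\xi_{i,k})-f_i(\theta_k-\gamma_k\Phi_k,\xi_{i,k}).
\]
We consider it in two forms:
\begin{align*}
\text{original:}\quad&x_{i,k}=\Delta f_{i,k},&g_k&=z_k\Phi_k;\\
\text{rescaled:}\quad&x_{i,k}=\Delta f_{i,k}/\gamma_k,&g_k&=\gamma_kz_k\Phi_k.
\end{align*}
They produce the same iterates when $\sigma_2=0$. Under the assumptions below, the rescaled symbols are bounded by $2Lb_2$, so the transmit power stays bounded as $\gamma_k\to0$.

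\subsection{Algorithm 2}
The FO method, called EFOFL, applies to differentiable losses and uses
\[
x_{i,k}=\nabla f_i(\theta_k,\xi_{i,k})^T\Phi_k,\qquad g_k=z_k\Phi_k.
\]

\section{Convergence analysis}
Let $F$ have a global minimizer $\theta^*$, and put $\hat\Delta=F(\theta_0)-F(\theta^*)$. Assumptions and theorems are numbered like their counterparts in \cite{AND}.

\begin{assumption}\label{as:smooth}
Each $F_i$ is twice continuously differentiable, with $\|\nabla^2F_i\|_2\le b$.
\end{assumption}
Hence $\nabla F$ is $\mu$-Lipschitz for some $0<\mu\le Nb$, and
\begin{equation}\label{eq:smooth}
|F(\theta+y)-F(\theta)-\langle\nabla F(\theta),y\rangle|\le\tfrac\mu2\|y\|^2 .
\end{equation}

\begin{assumption}\label{as:lip}
Each $f_i(\theta,\xi_i)$ is integrable in $\xi_i$ and $L$-Lipschitz in $\theta$.
\end{assumption}
Here $L$ is the largest of the samplewise Lipschitz constants, as in \cite[Appendix A-B]{AND}.

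\begin{assumption}\label{as:steps}
$\sum_k\eta_k\gamma_k=\infty$, $\sum_k\eta_k\gamma_k^3<\infty$ and $\sum_k\eta_k^2\gamma_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:phi}
$\E[\Phi_k\Phi_k^T]=b_1I$ with $b_1>0$, and $\|\Phi_k\|\le b_2$.
\end{assumption}

We keep the constants $c_1=2b_1$ and $c_3=Nb\,b_2^3/(2b_1)$ of \cite{AND}. The channel enters through $S=\sum_ia_i$, $\Omega=\sum_i1/a_i$ and
\[
\Lambda(X)=\sigma_2^2(S+\sigma_1^2)+(\kappa S+\sigma_1^2)\,\Omega X^2 .
\]

\subsection{Convergence of Algorithm 1}
For the original form, put
\[
C_0=b_2^2\sigma_2^2(S+\sigma_1^2),\qquad C_1=4b_2^4L^2(\kappa S+\sigma_1^2)\,\Omega .
\]
For the rescaled form, put $C_0=0$ and $C_1=b_2^2\Lambda(2Lb_2)$.

\begin{theorem}\label{th:zo}
Let Assumptions \ref{as:smooth}--\ref{as:phi} hold. If $C_0=0$ or $\sum_k\eta_k^2<\infty$, then Algorithm 1 satisfies
\[
\lim_{k\to\infty}\E\|\nabla F(\theta_k)\|^2=0 .
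\]
\end{theorem}
\noindent Proof: See Appendix \ref{app:limit}.

\begin{theorem}\label{th:zorate}
Let Assumptions \ref{as:smooth}, \ref{as:lip} and \ref{as:phi} hold, and run Algorithm 1 with constant $\eta$ and $\gamma$. For all $K\ge1$ and $\epsilon>0$,
\begin{gather}
\min_{1\le k\le K}\E\|\nabla F(\theta_k)\|^2\le B_K,\label{eq:rate}\\
\Prob\Big(\min_{1\le k\le K}\|\nabla F(\theta_k)\|^2<\epsilon\Big)\ge1-\frac{B_K}{\epsilon},\label{eq:prob}
\end{gather}
where
\[
B_K=\frac{2\hat\Delta}{Kc_1\eta\gamma}+c_3^2\gamma^2+\frac{\mu C_1}{c_1}\eta\gamma+\frac{\mu C_0}{c_1}\frac\eta\gamma .
\]
In particular, if $C_0=0$, $\eta=\eta_0K^{-1/4}$ and $\gamma=\gamma_0K^{-1/4}$, then $B_K=B/\sqrt K$ with
\[
B=\frac{2\hat\Delta}{\eta_0\gamma_0c_1}+c_3^2\gamma_0^2+\frac{\mu C_1}{c_1}\eta_0\gamma_0,
\]
and for $\beta>0$ the probability in \eqref{eq:prob} is at least $1-\beta$ whenever $K\ge B^2/(\epsilon\beta)^2$.
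\end{theorem}
\noindent Proof: See Appendix \ref{app:rate}.

The last assertion is that of \cite[Theorem 3.6]{AND}, with $C_1$ in place of $C$. The factor $\kappa$ in $C_1$ accounts for the terms $\E h_{i,k}^4$, which the computation of $C$ in \cite{AND} overlooks. If $C_0>0$, the choice $\eta=\eta_0K^{-1/2}$, $\gamma=\gamma_0K^{-1/6}$ gives $B_K=O(K^{-1/3})$.

\subsection{Convergence of Algorithm 2}
This algorithm has no parameter $\gamma_k$. In place of Assumption \ref{as:steps} we state the two step-size conditions that are invoked in \cite[Appendix B-C]{AND}. Put $C_2=b_2^2\Lambda(Lb_2)$.

\begin{theorem}\label{th:fo}
Let Assumptions \ref{as:smooth}, \ref{as:lip} and \ref{as:phi} hold. If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then Algorithm 2 satisfies $\E\|\nabla F(\theta_k)\|^2\to0$.
\end{theorem}

\begin{theorem}\label{th:forate}
Let Assumptions \ref{as:smooth}, \ref{as:lip} and \ref{as:phi} hold. With $\eta=\eta_0K^{-1/2}$, Algorithm 2 satisfies \eqref{eq:rate} and \eqref{eq:prob} with
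\[
B_K=\frac1{\sqrt K}\Big(\frac{\hat\Delta}{b_1\eta_0}+\frac{\mu C_2\eta_0}{2b_1}\Big).
\]
\end{theorem}
\noindent Proofs: See Appendix \ref{app:fo}.

For $\kappa=4$, our $C_2$ equals the constant of \cite[Lemma B.2]{AND} (where $L$ is written $A$) minus $b_2^4L^2N^2$. In particular, for Gaussian gains we recover \cite[Theorem 3.8]{AND} with its printed constants.

\section{Asynchronous devices}
Split $\mathcal N$ into $\mathcal N_1$ and $\mathcal N_2$, and let the devices in $\mathcal N_2$ be one minislot late. The server of \cite{AND} now receives three sums $y_1,y_2,y_3$ and broadcasts $y_1y_2+y_3y_2$. This factors as $z=UV$, where, omitting the index $k$,
\begin{equation}\label{eq:UV}
\begin{aligned}
U&=\sum_{i\in\mathcal N_1}a_ih_i+\sum_{i\in\mathcal N_2}x_ih_i+n_1+n_3,\\
V&=\sum_{i\in\mathcal N_1}x_ih_i+\sum_{i\in\mathcal N_2}a_ih_i+n_2 .
\end{aligned}
\end{equation}
The modified algorithms use this $z$ instead of \eqref{eq:z}. Let $S_j$ and $\Omega_j$ be the sums $S$ and $\Omega$ restricted to $\mathcal N_j$, and put
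\[
\Lambda'(X)=\kappa(S_1+\sigma_1^2+\sigma_3^2+\Omega_2X^2)(S_2+\sigma_2^2+\Omega_1X^2).
\]

\subsection{Modified EZOFL}
For the original form, suppose that $\gamma_k\le\bar\gamma$ for all $k$, and put $C_0'=b_2^2\Lambda'(0)$ and $C_1'=b_2^2\Lambda'(2Lb_2\bar\gamma)/\bar\gamma^2$. For the rescaled form, put $C_0'=0$ and $C_1'=b_2^2\Lambda'(2Lb_2)$.

\begin{theorem}\label{th:zoasync}
Theorems \ref{th:zo} and \ref{th:zorate} hold for the modified EZOFL, with $C_0',C_1'$ in place of $C_0,C_1$.
\end{theorem}
\noindent Proof: See Appendix \ref{app:async}.

\subsection{Modified EFOFL}
\begin{theorem}\label{th:foasync}
Theorems \ref{th:fo} and \ref{th:forate} hold for the modified EFOFL, with $C_2'=b_2^2\Lambda'(Lb_2)$ in place of $C_2$.
\end{theorem}
\noindent Proof: See Appendix \ref{app:async}.

\section{A Counterexample}\label{sec:counter}
This section shows that the receiver noise cannot be left out of the ZO theorems. It is not used in the convergence proofs. Let $d=1$, let $\Phi_k=\pm1$ with equal probability, let all gains and noises be standard Gaussian, and take
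\[
f_1(\theta,\xi)=F(\theta)=\sqrt{1+\theta^2},\qquad\theta_0=\pi/2 .
\]
In the synchronous case let $N=1$. In the asynchronous case let $\mathcal N_1=\{1\}$, $\mathcal N_2=\{2\}$ and $f_2=0$. The hypotheses of \cite{AND} on the losses and directions hold with $b=L=b_1=b_2=1$ and $\theta^*=0$.

\begin{proposition}\label{pr:counter}
In both cases, the original form of EZOFL has the following properties.

(i) If $8\gamma_k\le\eta_k\le1/3$ for all $k$, then $\E|F'(\theta_k)|^2\ge1/8$ for all $k$.

(ii) For fixed $K$ and constant step sizes, the probability that $\min_{1\le k\le K}|F'(\theta_k)|^2<1/2$ tends to $0$ as $\eta\to\infty$, uniformly in $\gamma$.
\end{proposition}
\noindent Proof: See Appendix \ref{app:counter}.

The steps $\eta_k=8\gamma_k=\frac13(1+k)^{-1/2}$ tend to zero and satisfy Assumption \ref{as:steps}. So (i) refutes the limit in \cite[Theorems 3.5 and 4.1]{AND}. With $\eta=8\gamma=\frac13K^{-1/4}$, it refutes the rate in \cite[Theorem 3.6]{AND}.

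Part (ii) refutes the probability bounds in \cite[Theorems 3.6 and 4.1]{AND}, which place no restriction on $\eta_0$ and $\gamma_0$. Their condition has the form $K=\tilde B^2/(\epsilon\beta)^2$. For $\gamma_0=1/\eta_0\le1$, the quantity $\tilde B$ is bounded uniformly in $\eta_0$ and $K$. Fix $K$ so that $\tilde B\le\sqrt K/4$ for all these $\eta_0$, and take $\epsilon=1/2$ and $\beta=2\tilde B/\sqrt K$. The claimed probability is then at least $1/2$, which contradicts (ii) for large $\eta_0$.

\section{Conclusion}
One moment inequality and one descent lemma suffice to analyze all four methods of \cite{AND}. The FO methods attain the rate $O(1/\sqrt K)$ as designed. The ZO methods attain it once the data symbol is rescaled, and without rescaling their printed guarantees fail under receiver noise. We do not claim that the condition $\sum_k\eta_k^2<\infty$, or the exponent $1/3$ for the original noisy method, is the best possible.

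\appendices

\section{Convergence of Algorithm 1}\label{app:zo}
We first state the two lemmas. One concerns only the channel, and the other concerns only the iteration. For a random vector $Y$, write $\rms{Y}=(\E\|Y\|^2)^{1/2}$.

\begin{lemma}\label{lem:channel}
For fixed data symbols with $|x_i|\le X$, the product \eqref{eq:z} satisfies $\E z=\sum_ix_i$ and $\E z^2\le\Lambda(X)$.
\end{lemma}

\begin{lemma}\label{lem:descent}
Let Assumption \ref{as:smooth} hold, and let $\theta_{k+1}=\theta_k-D_k$ define a sequence adapted to $(\Hk)$. Suppose that, for finite numbers $s_k>0$, $e_k$ and $v_k$,
\begin{gather*}
\E[D_k|\Hk]=s_km_k,\qquad\|m_k-\nabla F(\theta_k)\|\le e_k,\\
\E\|D_k\|^2\le v_k .
\end{gather*}
Put $w_k=\rms{\nabla F(\theta_k)}$ and $r_k=\rms{m_k}$. Then
\begin{equation}\label{eq:descent}
\sum_{k<K}s_k(w_k^2+r_k^2)+\frac{w_K^2}{\mu}\le2\hat\Delta+\sum_{k<K}(s_ke_k^2+\mu v_k).
\end{equation}
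If the right side is bounded in $K$ and $\sum_ks_k=\infty$, then
\begin{equation}\label{eq:last}
w_n\le\sqrt{2\mu R_n}+\mu\sqrt{T_n}\longrightarrow0,
\end{equation}
where $R_n=\sum_{k\ge n}s_k(w_k^2+r_k^2)$ and $T_n=\sum_{k\ge n}v_k$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:channel}: Moments of the Product}
Any linear combination $Y$ of the gains and noises is a sum of independent centered terms $Y_j$ with $\E Y_j^4\le\kappa(\E Y_j^2)^2$. The familiar fourth-moment formula gives
\[
\E Y^4=\sum_j\E Y_j^4+3\sum_{j\ne l}\E Y_j^2\,\E Y_l^2\le\kappa(\E Y^2)^2 .
\]
By Cauchy--Schwarz, any two such combinations satisfy
\begin{equation}\label{eq:product}
\E[Y^2Z^2]\le\kappa\,\E Y^2\,\E Z^2 .
\end{equation}
Take $Y=\sum_ia_ih_i$ and $Z=\sum_ix_ih_i$. By \eqref{eq:gain}, $\E Y^2=S$, $\E Z^2\le\Omega X^2$ and $\E z=\E[YZ]=\sum_ix_i$. Averaging over the noises and using \eqref{eq:product}, we get $\E z^2=\E[(Y^2+\sigma_1^2)(Z^2+\sigma_2^2)]\le\Lambda(X)$. \hfill\IEEEQED

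\subsection{Proof of Lemma \ref{lem:descent}: Descent and the Last Iterate}
Each $\theta_k$ is square integrable, so the expectations below are finite. Apply \eqref{eq:smooth} with $y=-D_k$, take expectations, and use $2\langle p,m\rangle=\|p\|^2+\|m\|^2-\|p-m\|^2$:
\[
2\E F(\theta_{k+1})\le2\E F(\theta_k)-s_k(w_k^2+r_k^2-e_k^2)+\mu v_k .
\]
Also, \eqref{eq:smooth} with $y=-\nabla F(\theta_K)/\mu$ gives $w_K^2/\mu\le2\E F(\theta_K)-2F(\theta^*)$. Adding this to the inequalities for $k<K$ proves \eqref{eq:descent}.

For \eqref{eq:last}, fix $n$ and $t>0$. Since $\sum_ks_kw_k^2<\infty$ and $\sum_ks_k=\infty$, there is a first index $q\ge n$ with $w_q\le t$. This index is not random. For $n\le k<q$ we have $2tr_k\le2w_kr_k\le w_k^2+r_k^2$. The vectors $D_k-s_km_k$ have conditional mean zero, so they are orthogonal in mean square, and their mean squares are at most $v_k$. Hence
\[
\rms{\theta_q-\theta_n}\le\sum_{n\le k<q}s_kr_k+\sqrt{T_n}\le\frac{R_n}{2t}+\sqrt{T_n}.
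\]
As $\nabla F$ is $\mu$-Lipschitz, $w_n\le t+\mu R_n/(2t)+\mu\sqrt{T_n}$. The infimum over $t$ is the bound in \eqref{eq:last}. It tends to zero because $R_n$ and $T_n$ are tails of convergent series. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:zo}: Convergence analysis}\label{app:limit}
Given $\Hk$, $\Phi_k$ and the samples, the data symbols are fixed, and $|\Delta f_{i,k}|\le2Lb_2\gamma_k$. For either form of the algorithm, Lemma \ref{lem:channel} therefore gives $\E\|g_k\|^2\le C_0+C_1\gamma_k^2$ and
\[
\E[g_k|\Hk,\Phi_k]=\Phi_k\big(F(\theta_k+\gamma_k\Phi_k)-F(\theta_k-\gamma_k\Phi_k)\big).
\]
By \eqref{eq:smooth}, the right side is within $\mu b_2^3\gamma_k^2\le c_1c_3\gamma_k^2$ of $2\gamma_k\Phi_k\Phi_k^T\nabla F(\theta_k)$, whose mean given $\Hk$ is $c_1\gamma_k\nabla F(\theta_k)$. So Lemma \ref{lem:descent} applies to $D_k=\eta_kg_k$ with
\begin{equation}\label{eq:param}
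s_k=c_1\eta_k\gamma_k,\quad e_k=c_3\gamma_k,\quad v_k=\eta_k^2(C_0+C_1\gamma_k^2).
\end{equation}
By hypothesis $\sum_ks_k=\infty$ and $\sum_k(s_ke_k^2+\mu v_k)<\infty$, so \eqref{eq:last} proves the theorem. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:zorate}: Rate and Sample Path Bound}\label{app:rate}
The parameters \eqref{eq:param} are now constants $s,e,v$, and $B_K=2\hat\Delta/(Ks)+e^2+\mu v/s$. If $2\mu s\le1$, the left side of \eqref{eq:descent} is at least $s\sum_{k=1}^Kw_k^2$. Dividing by $Ks$ gives \eqref{eq:rate}.

If $2\mu s>1$, the bound follows from $\|\nabla F\|\le NL$ alone. Indeed, $S\Omega\ge N^2$ gives $\Lambda(X)\ge4N^2X^2$. Together with $b_2^2\ge b_1$, this yields $v\ge4s^2N^2L^2$, so
\begin{equation}\label{eq:trivial}
w_k^2\le N^2L^2\le\frac{v}{4s^2}\le\frac{\mu v}{2s}\le B_K .
\end{equation}

Finally, \eqref{eq:rate} implies $\E\min_{1\le k\le K}\|\nabla F(\theta_k)\|^2\le B_K$, and Markov's inequality gives \eqref{eq:prob}. \hfill\IEEEQED

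\section{Convergence of Algorithm 2}\label{app:fo}
Here $|x_{i,k}|\le Lb_2$, and $\E\nabla f_i(\theta,\xi_i)=\nabla F_i(\theta)$ by dominated convergence. Lemma \ref{lem:channel} gives $\E[g_k|\Hk]=b_1\nabla F(\theta_k)$ and $\E\|g_k\|^2\le C_2$. So Lemma \ref{lem:descent} applies with
\[
s_k=b_1\eta_k,\qquad e_k=0,\qquad v_k=C_2\eta_k^2,\qquad r_k=w_k,
\]
and \eqref{eq:last} proves Theorem \ref{th:fo}.

In Theorem \ref{th:forate}, $B_K=\hat\Delta/(Ks)+\mu v/(2s)$. If $2\mu s\le1$, the left side of \eqref{eq:descent} is at least $2s\sum_{k=1}^Kw_k^2$, which gives \eqref{eq:rate}. Otherwise \eqref{eq:trivial} applies, since again $v\ge4s^2N^2L^2$. Markov's inequality gives \eqref{eq:prob}. \hfill\IEEEQED

\section{Convergence for Asynchronous devices}\label{app:async}
In \eqref{eq:UV}, each $h_i$ has coefficient $a_i$ in one factor and $x_i$ in the other, and no noise appears in both. Hence $\E[UV]=\sum_ix_i$, and \eqref{eq:product} gives $\E[U^2V^2]\le\Lambda'(X)$. This is Lemma \ref{lem:channel} with $\Lambda'$ in place of $\Lambda$. The lower bound used for \eqref{eq:trivial} also persists, since by Cauchy--Schwarz
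\[
\Lambda'(X)\ge\kappa X^2\big(\sqrt{S_1\Omega_1}+\sqrt{S_2\Omega_2}\big)^2\ge4N^2X^2 .
\]
For the original ZO form, $b_2^2\Lambda'(2Lb_2\gamma_k)\le C_0'+C_1'\gamma_k^2$, because $\Lambda'$ is a polynomial in $X^2$ with nonnegative coefficients and $\gamma_k\le\bar\gamma$. Appendices \ref{app:limit}, \ref{app:rate} and \ref{app:fo} use nothing else about the channel, so they prove Theorems \ref{th:zoasync} and \ref{th:foasync}. \hfill\IEEEQED

\section{Proof of the Counterexample}\label{app:counter}
We prove Proposition \ref{pr:counter}. Fix a round $k$ and omit its index from everything but $\theta_k$. Let $(U,W)=(h_1+n_1,\,n_2)$ in the synchronous case, and $(U,W)=(h_1+n_1+n_3,\,h_2+n_2)$ in the asynchronous case. In both cases
\begin{equation}\label{eq:cx}
\theta_{k+1}=\theta_k-\eta\Phi UW-\eta\Phi Uh_1\Delta f_1 .
\end{equation}
Here $U$ and $W$ are independent centered Gaussians, with $2\le\E U^2\le3$ and $\E W^2\ge1$.

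(i) The term $\eta\Phi UW$ is symmetric and independent of $\theta_k$. Subtracting it from $\theta_k$ therefore multiplies $\E\cos2\theta_k$ by
\begin{align*}
\rho&=\E\cos(2\eta UW)=(1+4\eta^2\,\E U^2\,\E W^2)^{-1/2}\\
&\le(1+8\eta^2)^{-1/2}\le1-2\eta^2 .
\end{align*}
The last step uses $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, which holds at both endpoints and hence throughout by convexity. Since $|\Delta f_1|\le2\gamma$ and $\E|Uh_1|\le\sqrt3$, the last term of \eqref{eq:cx} has mean absolute value at most $4\eta\gamma\le\eta^2/2\le(1-\rho)/4$.

The function $\sin^2\theta=(1-\cos2\theta)/2$ is $1$-Lipschitz, so $u_k=\E\sin^2\theta_k$ satisfies
\[
u_{k+1}\ge\rho u_k+\frac{1-\rho}2-\frac{1-\rho}4=\rho u_k+\frac{1-\rho}4 .
\]
As $u_0=1$ and $\rho>0$, induction gives $u_k\ge1/4$ for all $k$. The claim follows from
\[
|F'(\theta)|^2=\frac{\theta^2}{1+\theta^2}\ge\frac{\min(\theta^2,1)}2\ge\frac{\sin^2\theta}2 .
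\]

(ii) Given everything in \eqref{eq:cx} except $W$, the iterate $\theta_{k+1}$ is Gaussian with standard deviation at least $\eta|U|$. Also, $|F'(\theta)|^2<1/2$ exactly when $|\theta|<1$. By a union bound, the probability in question is at most $K\,\E\min\{1,1/(\eta|U|)\}$. This does not depend on $\gamma$, and it tends to $0$ as $\eta\to\infty$ by dominated convergence. \hfill\IEEEQED

\begin{thebibliography}{13}

\bibitem{AND} M.~Assaad, Z.~Nehme, and M.~Debbah, ``Communication-efficient zero-order and first-order federated learning methods over wireless networks,'' arXiv:2508.08013, 2025.

\bibitem{Ayli} A.~Ayli, K.~Harris, J.~Fahs, and M.~Assaad, ``Privacy-enhanced zero-order federated learning via xMK-CKKS over wireless channels,'' arXiv:2605.30123, 2026.

\bibitem{MA1} E.~Mhanna and M.~Assaad, ``Rendering wireless environments useful for gradient estimators: A zero-order stochastic federated learning method,'' arXiv:2401.17460, 2024.

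\bibitem{MA2} E.~Mhanna and M.~Assaad, ``Communication and energy efficient federated learning using zero-order optimization technique,'' arXiv:2409.16456, 2024.

\bibitem{Spall} J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~3, pp.~332--341, 1992.

\bibitem{Sery} T.~Sery, N.~Shlezinger, K.~Cohen, and Y.~C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' arXiv:2009.12787, 2020.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{Orabona} F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, \url{parameterfree.com}, 2020.

\bibitem{LY} J.~Liu and Y.~Yuan, ``On almost sure convergence rates of stochastic gradient methods,'' in \emph{Proc. COLT}, 2022, arXiv:2202.04295.

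\bibitem{LM} X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' arXiv:2206.03907, 2022.

\bibitem{CGT} A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint, \emph{Trust-Region Methods}. Philadelphia: SIAM, 2000.

\bibitem{AS} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{GL} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\end{thebibliography}

\end{document}
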